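\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\title{A Short Proof of the Existence of Optimum Equilibria\\ in Liquidity Events with SAFEs of One Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
When a startup is sold, each holder of a Simple Agreement for Future Equity (SAFE) either takes back the money invested or converts it to shares, and the value of converting depends on what the other holders do. Van der Meyden modelled this as a game. He proved that, if all the SAFEs are of one of the standard types, some pure strategy Nash equilibrium is at least as good for every holder as any other, and that it can be found in polynomial time. His proof has different existence arguments for Pre-Money and Post-Money SAFEs, and locates the optimum by classifying the equilibria. We give a short proof, in the same model, that covers both kinds of SAFE at once and needs no classification. Sort the holders by cap or conversion price, and take the longest initial segment whose members would all recover their investment if exactly that segment converted. This segment is an optimum equilibrium.
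\end{abstract}

\section{Introduction}

A convertible instrument is a contract under which an investor pays a company now and may receive shares later. A common example in seed financing is Y Combinator's Simple Agreement for Future Equity (SAFE). If the company is sold or listed while SAFEs are outstanding, a Liquidity Event occurs, and each holder can either cash out the principal or convert it to shares. Cashouts are paid first, and shareholders divide what remains. Each holder's choice therefore affects what the others would get by converting.

Van der Meyden \cite{vdM} analysed the resulting game for a company with only common stock and SAFEs. His main theorem is that, when the SAFEs are all of one type, there is an \emph{optimum} pure strategy Nash equilibrium: one that pays every holder at least as much as any other pure strategy equilibrium does. Moreover, it can be computed in polynomial time.

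That proof has several parts. For Pre-Money SAFEs, existence is obtained by showing that certain intervals of sale values cover the line \cite[Theorem 6]{vdM}. For capped Post-Money SAFEs, it is obtained by contradiction, using a reverse induction \cite[Theorem 7]{vdM}. The optimum is found by classifying the equilibria up to equality of payouts, testing a representative of each candidate class, and comparing those that pass \cite[Theorems 2--4]{vdM}.

We instead write down the optimum equilibrium and check it. The paper is organized as follows.
\begin{itemize}
\item Sections~\ref{sec:game} and~\ref{sec:safes} recall the game of \cite{vdM} and the way SAFEs give rise to it.

\item Section~\ref{sec:general} defines one breakpoint $b_k$ for each player $k$, in sorted order. Our candidate has players $1,\dots,m$ convert, where $m$ is the last index whose breakpoint is at most the amount to be distributed. Under an inequality that holds for all the SAFE types considered, we show that if the candidate is an equilibrium then it is an optimum one.

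\item Section~\ref{sec:special} shows that the candidate is an equilibrium when the SAFEs are of one type, which completes the proof of the main theorem (Theorem~\ref{thm:main}). A single comparison of three nested sets replaces both of the earlier existence arguments. The algorithm is a sort followed by one scan, and ties need no special treatment.

\item Section~\ref{sec:all}, which the main theorem does not use, recovers the algorithms of \cite{vdM} for describing the other equilibria.
\end{itemize}
No result of \cite{vdM} or of general game theory is assumed. Section~\ref{sec:related} discusses the origins of the ideas and an open problem.

\section{The Liquidity Event Game}\label{sec:game}

An amount $V>0$ is to be distributed. The players are $N=\{1,\dots,n\}$, with $n\ge1$. Player $i$ has a principal $p_i>0$ and parameters $\gamma_i>0$ and $\alpha_i\ge0$, and there is a further constant $\beta>0$. We number the players so that
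\[
\gamma_1\le\gamma_2\le\dots\le\gamma_n ,
\]
breaking ties arbitrarily. We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and $p(X)=\sum_{j\in X}p_j$.

Each player either cashes out or converts. We represent a strategy profile by the set $C$ of players who \emph{convert}. (In \cite{vdM} it is represented by the complement $\overline C=N\setminus C$.) Put
\[
f(C)=\beta+\sum_{j\in C}\alpha_j ,\qquad g(C)=\frac{V-p(\overline C)}{f(C)} .
\]
The payouts are
\[
U_i(C)=\begin{cases}
p_i\,\min\{1,\;V/p(\overline C)\} & \text{if } i\notin C,\\[2pt]
(p_i/\gamma_i)\,\max\{0,\;g(C)\} & \text{if } i\in C.
\end{cases}
\]
So players who cash out are repaid, pro rata if funds are short, and a converting player $i$ receives the fraction $p_i/(\gamma_i f(C))$ of the remainder. We call $g(C)$ the \emph{price} at $C$. A converting player $i$ breaks even at price $\gamma_i$.

It is part of the definition of the game that these fractions sum to less than one, leaving something for the common stock:
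\begin{equation}\label{eq:defined}
\sum_{i\in C}p_i/\gamma_i<f(C)\qquad\text{for all nonempty } C\subseteq N .
\end{equation}
Where stated, we also assume the following condition from \cite{vdM}:
\begin{equation}\label{eq:bound}
\gamma_j\alpha_j\le p_j\qquad\text{for all } j\in N .
\end{equation}

An \emph{equilibrium} always means a pure strategy Nash equilibrium, that is, a profile at which no player gains strictly by changing their own move. An equilibrium $C^*$ is \emph{optimum} if $U_i(C)\le U_i(C^*)$ for every equilibrium $C$ and every player $i$.

\section{SAFE Contract Variants}\label{sec:safes}

We take the list of variants and the reading of their terms from \cite[Section 3]{vdM}. The company has only common stock and SAFEs. A SAFE with neither cap nor discount can only be cashed out, so it presents no choice. The other variants produce two kinds of game.

\subsection{Pre-Money SAFEs, and Post-Money SAFEs with Discount Only}

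These convert at a price per share $\gamma_i$ that does not depend on the players' moves. Let $s>0$ be the number of common shares. For a Pre-Money SAFE with cap $c_i$, with or without a discount, $\gamma_i=c_i/s$. For a Pre-Money or Post-Money SAFE with only a discount rate $d_i$, we have $\gamma_i=\pi d_i$, where the fair market price $\pi$ is given as an input.

On converting, player $i$ holds $\alpha_i=p_i/\gamma_i$ shares out of a total of $s+\sum_{j\in C}\alpha_j$. This is the game above with $\beta=s$ and
\begin{equation}\label{eq:A}
\gamma_j\alpha_j=p_j\qquad\text{for all } j\in N. \tag{A}
\end{equation}
Condition~\eqref{eq:defined} holds because $s>0$.

\subsection{Post-Money SAFEs with Cap Only}

Here the conversion price is $c_i/S$, where $c_i$ is the cap and $S$ is the total number of shares after conversion. A converting player receives $p_iS/c_i$ shares, which is the fraction $p_i/c_i$ of the company. This is the game above with $\gamma_i=c_i$, $\beta=1$ and
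\begin{equation}\label{eq:B}
\alpha_j=0\qquad\text{for all } j\in N. \tag{B}
\end{equation}
As in \cite{vdM}, we assume $\sum_i p_i/c_i<1$, which is needed for all the contracts to be convertible together. This is condition~\eqref{eq:defined}.

Each of \eqref{eq:A} and \eqref{eq:B} implies \eqref{eq:bound}.

\section{Nash Equilibria in the General Game}\label{sec:general}

The amount that must be distributed for the price at $C$ to be $t$ is
\begin{equation}\label{eq:T}
T(C,t)=p(\overline C)+t f(C)=p(N)+\beta t+\sum_{j\in C}(t\alpha_j-p_j).
\end{equation}
It is strictly increasing in $t$, and equals $V$ at $t=g(C)$. For $k\in N$, define the \emph{breakpoint}
\[
b_k=T([k],\gamma_k)=\gamma_k\Bigl(\beta+\sum_{j\le k}\alpha_j\Bigr)+\sum_{j>k}p_j .
\]
This is the least value of $V$ at which every converting player in the profile $[k]$ breaks even. Throughout the paper,
\[
m \text{ is the largest } k\in N \text{ with } b_k\le V, \text{ or } 0 \text{ if there is none.}
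\]
Our candidate for the optimum equilibrium is $[m]$. We first deal with the case where the principals cannot all be repaid.

\begin{thm}\label{thm:short}
If $V<p(N)$, then $\emptyset$ is the only equilibrium, and $m=0$.
\end{thm}

\begin{proof}
Let $\rho=V/p(N)$. Cashing out pays player $i$ at least $\rho p_i$, whatever the others do. So at a profile $C\ne\emptyset$, at most $V-\rho p(\overline C)=\rho p(C)$ remains after the cashouts. By~\eqref{eq:defined}, the members of $C$ receive less than $\rho p(C)$ in total. Hence some $i\in C$ receives less than $\rho p_i$ and gains by cashing out. Thus no nonempty $C$ is an equilibrium, and the cases $C=\{i\}$ show that $\emptyset$ is one.

Finally, \eqref{eq:defined} gives $\gamma_kf([k])>\sum_{j\le k}p_j\gamma_k/\gamma_j\ge p([k])$, so $b_k>p(N)>V$ for all $k$.
\end{proof}

When $V\ge p(N)$, cashing out pays $p_i$, and a member $i$ of $C$ is paid $p_i\,g(C)/\gamma_i$. So $C$ is an equilibrium if and only if
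\begin{equation}\label{eq:nash}
T(C,\gamma_i)\le V\ \text{ for } i\in C,
\qquad
T(C\cup\{i\},\gamma_i)\ge V\ \text{ for } i\notin C .
\end{equation}
Also, if \eqref{eq:bound} holds, then \eqref{eq:T} shows that for every $C$,
\begin{equation}\label{eq:add}
T(C\cup\{j\},t)\le T(C,t)\qquad\text{whenever } t\le\gamma_j .
\end{equation}
These two facts bound the payouts of all equilibria.

\begin{thm}\label{thm:upper}
Suppose that $V\ge p(N)$ and \eqref{eq:bound} holds. Then every equilibrium $C$ satisfies
\[
U_i(C)=p_i\max\{1,\;g(C)/\gamma_i\}\ \text{ for all } i,
\qquad\text{and}\qquad g(C)\le g([m]).
\]
Consequently, an equilibrium whose price is greatest among equilibria is optimum. In particular, if $[m]$ is an equilibrium, it is optimum.
\end{thm}

\begin{proof}
Let $t=g(C)$, so that $T(C,t)=V$. By \eqref{eq:nash} and \eqref{eq:add}, we have $T(C,\gamma_i)\le V\le T(C,\gamma_j)$ for $i\in C$ and $j\notin C$. That is,
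\begin{equation}\label{eq:sep}
\gamma_i\le t\ \text{ for } i\in C,\qquad t\le\gamma_j\ \text{ for } j\notin C .
\end{equation}
This gives the formula for $U_i(C)$. By \eqref{eq:add}, it also gives $T(D,t)\le V$ for every $D\supseteq C$. If $C$ is nonempty, with largest element $k$, then $b_k\le T([k],t)\le V$, so $k\le m$. Thus $C\subseteq[m]$ in every case. Hence $T([m],t)\le V$, which says that $t\le g([m])$.
\end{proof}

Condition \eqref{eq:bound} alone does not ensure that an equilibrium exists, as was observed in \cite{vdM}. Existence can fail even halfway between \eqref{eq:A} and \eqref{eq:B}.

\begin{example}\label{ex:none}
Let $\beta=11$, $V=83$, $(p_1,\gamma_1,\alpha_1)=(2,1,1)$ and $(p_2,\gamma_2,\alpha_2)=(72,4,9)$. Then $\gamma_j\alpha_j=p_j/2$ for both players, and \eqref{eq:defined} reads $2<12$, $18<20$ and $20<21$. The payouts $(U_1,U_2)$ are
\[
\renewcommand{\arraystretch}{1.3}
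\begin{array}{l|cc}
 & 2\text{ cashes out} & 2\text{ converts}\\ \hline
1\text{ cashes out} & (2,\ 72) & (2,\ 72\tfrac{9}{10})\\
1\text{ converts} & (1\tfrac56,\ 72) & (7\tfrac{19}{21},\ 71\tfrac17)
\end{array}
\]
At each step of the cycle $\emptyset\to\{2\}\to\{1,2\}\to\{1\}\to\emptyset$, the player who moves gains. So there is no equilibrium.
\end{example}

\section{Special Case: Pre-Money or Post-Money SAFEs}\label{sec:special}

What the two kinds of SAFE game have in common is the following sign condition.
\begin{equation}\label{eq:sign}
\text{For each } i, \text{ the numbers } \gamma_i\alpha_j-p_j\ \ (j\le i) \text{ are all } {\ge0} \text{ or all } {\le0}.
\end{equation}
Under \eqref{eq:A} these numbers are $(\gamma_i-\gamma_j)\alpha_j\ge0$, and under \eqref{eq:B} they are $-p_j<0$.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:bound} and \eqref{eq:sign} hold, as they do under \eqref{eq:A} or \eqref{eq:B}, and hence when all the SAFEs are of one of the types in Section~\ref{sec:safes} that allow conversion. Then for every $V>0$, the profile $[m]$ is an optimum equilibrium.
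\end{thm}

\begin{proof}
By Theorems~\ref{thm:short} and~\ref{thm:upper}, it suffices to verify \eqref{eq:nash} for $C=[m]$ when $V\ge p(N)$. For $i\le m$, we have $T([m],\gamma_i)\le b_m\le V$. For $i>m$, consider the sets
\[
[m]\ \subseteq\ [m]\cup\{i\}\ \subseteq\ [i].
\]
By \eqref{eq:add} and the choice of $m$, the function $T(\,\cdot\,,\gamma_i)$ exceeds $V$ at both ends:
\[
T([m],\gamma_i)\ge T([m],\gamma_{m+1})\ge b_{m+1}>V,
\qquad
T([i],\gamma_i)=b_i>V .
\]
By \eqref{eq:T} and \eqref{eq:sign}, this function is nondecreasing or nonincreasing on the subsets of $[i]$. So it exceeds $V$ at the middle set too.
\end{proof}

To compute $m$, sort the $\gamma_i$ and evaluate $b_1,\dots,b_n$ from running sums. The sort takes $O(n\log n)$ comparisons, and the scan takes $O(n)$ arithmetic operations and comparisons. Each $b_k$ is a sum of $n+1$ terms, each an input number or a product of two. So for rational inputs the algorithm runs in time polynomial in their total bit length. This completes the proof of the main theorem of \cite{vdM}.

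The breakpoints need not increase, so the scan must not stop at the first one that exceeds $V$.

\begin{example}
Take two Post-Money SAFEs, each with principal $2$ and cap $5$, and let $V=6$, as in \cite[Section 6]{vdM}. Then $b_1=7$ and $b_2=5$, so $m=2$, and each player converts and receives $12/5$. Stopping at $b_1$ would give $\emptyset$, which is also an equilibrium but pays each player only $2$.
\end{example}

\section{Computing the Other Equilibria}\label{sec:all}

The descriptions of the whole set of equilibria in \cite{vdM} also follow from \eqref{eq:T}. By Theorem~\ref{thm:short}, only the case $V\ge p(N)$ needs attention.

\begin{thm}\label{thm:all}
Suppose that $V\ge p(N)$ and \eqref{eq:bound} holds.
\begin{itemize}
\item[(i)] Every equilibrium has the same payouts as an equilibrium of the form $[k]$.
\item[(ii)] Under \eqref{eq:B}, every equilibrium is of the form $[k]$.
\item[(iii)] Under \eqref{eq:A}, let $t^*=g([m])$. The equilibria are exactly the sets $C$ with
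$\{j:\gamma_j<t^*\}\subseteq C\subseteq\{j:\gamma_j\le t^*\}$, and all have the same payouts.
\end{itemize}
\end{thm}

\begin{proof}
Let $C$ be an equilibrium with price $t$, and let $D=\{j:\gamma_j\le t\}$, which is of the form $[k]$. By \eqref{eq:sep}, we have $C\subseteq D$, and each $j\in D\setminus C$ has $\gamma_j=t$. For such $j$, \eqref{eq:nash} gives
\[
V\le T(C\cup\{j\},t)=V+\gamma_j\alpha_j-p_j ,
\]
so $p_j=t\alpha_j$ by \eqref{eq:bound}. This is impossible under \eqref{eq:B}, which proves (ii).

In general it shows that $T(D,t)=V$, so $g(D)=t$ and $D$ satisfies the first half of \eqref{eq:nash}. For $i\notin D$ we have $\gamma_i>t$, so $\gamma_i\alpha_j-p_j\ge0$ for all $j\in D\setminus C$. Hence $T(D\cup\{i\},\gamma_i)\ge T(C\cup\{i\},\gamma_i)\ge V$. Thus $D$ is an equilibrium with price $t$, and (i) follows from Theorem~\ref{thm:upper}.

Under \eqref{eq:A} we have $T(C\cup\{i\},\gamma_i)=T(C,\gamma_i)$, so a profile $C$ is an equilibrium exactly when \eqref{eq:sep} holds with $t=g(C)$. Whenever a pair $C,t$ satisfies \eqref{eq:sep}, the value $T(C,t)$ equals
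\[
H(t)=\beta t+\sum_{j\in N}\max\{p_j,\;t\alpha_j\},
\]
and $H$ is strictly increasing. So all equilibria have the same price, namely the solution of $H(t)=V$, and therefore the same payouts. This price is $t^*$, since $[m]$ is an equilibrium. Conversely, if $C,t^*$ satisfy \eqref{eq:sep}, then $T(C,t^*)=H(t^*)=V$, so $g(C)=t^*$ and $C$ is an equilibrium.
\end{proof}

Thus, under \eqref{eq:bound} alone, testing the $n+1$ profiles $[k]$ against \eqref{eq:nash} decides whether an equilibrium exists and produces every equilibrium payout vector, in $O(n^2)$ arithmetic operations. If any profiles pass the test, one of greatest price is optimum, by Theorem~\ref{thm:upper}.

\section{Related Work and Open Problems}\label{sec:related}

The model and the main theorem are due to van der Meyden \cite{vdM}, whose proof is the only earlier proof of the full theorem known to us. We have kept several of his ingredients: the price $g$, the inequalities \eqref{eq:nash}, the ordering by $\gamma_i$, and the ranking of equilibria by price. The numbers $b_k$ also occur in his paper, as interval endpoints in the Pre-Money argument and inside the induction hypothesis in the Post-Money argument. Our Theorems~\ref{thm:short} and~\ref{thm:all} essentially restate his results, with shorter proofs. What we add is the identification of $[m]$ as the optimum in both cases, and the sign condition \eqref{eq:sign}, which lets one argument verify it. The closing section of \cite{vdM} suggests that mixed strategies might unify the two existence proofs. Theorem~\ref{thm:main} unifies them using pure strategies only.

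Each case has older relatives. Under \eqref{eq:A}, a SAFE behaves like non-participating convertible preferred stock. For such stock it is standard practice to order the classes by redemption value per share and compute the exit value at which each converts; see Metrick and Yasuda \cite{MY}. Our breakpoints and the function $H$ are a form of that calculation.

Under \eqref{eq:B} with $V\ge p(N)$, each conversion raises the other players' payouts from converting. The game is then supermodular, and the existence of a greatest equilibrium, preferred by all players, is an instance of the theory of Topkis \cite{Top} and Milgrom and Roberts \cite{MR}. That reasoning does not carry over directly to \eqref{eq:A}, where a conversion can lower the payouts of the other converting players.

Theorem~\ref{thm:main} does not cover mixtures of Pre-Money SAFEs with capped Post-Money SAFEs. These fall outside the model of Section~\ref{sec:game} and can have no equilibrium \cite[Section 7]{vdM}. Within the model, Example~\ref{ex:none} shows that \eqref{eq:sign} cannot simply be dropped. We leave open the problem of characterizing the parameters satisfying \eqref{eq:bound} for which an equilibrium exists at every $V$.

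\end{document}
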